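\documentclass[notitlepage]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{An Elementary Regret Analysis for Average-Reward\\ Linear Mixture MDPs of Bounded Span}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

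\begin{abstract}
This paper gives a short, self-contained proof of the regret bound of Chae, Hong, Zhang, Tewari, and Lee for \texttt{UCLK-C}, their algorithm for average-reward linear mixture Markov decision processes (MDPs). The algorithm and its parameters are unchanged. We observe that each increment of the squared error of ridge regression is a convex combination of two scalar terms. This gives variance-aware confidence ellipsoids in a few lines, without a Bernstein inequality for vector-valued martingales. We then bound the regret of each step by the drift of one quadratic potential, and sum. In dimension $d$, with span bound $H$, the regret over $T$ steps is $\widetilde{\cO}(d\sqrt{HT}+H\sqrt{dT}+dH\sqrt{\min\{T,d^3\}})$. The last term never exceeds the term $d^{7/4}HT^{1/4}$ of the original theorem.
\end{abstract}

\section{Introduction}

Linear mixture MDPs are a basic model of reinforcement learning (RL) with function approximation. Their transition kernel is an unknown linear combination of $d$ known features \citep{ayoub}. Under the average-reward criterion, \citet{wu} showed that the minimax regret over $T$ steps grows as $d\sqrt{DT}$, up to logarithmic factors, when the diameter is $D$. The diameter can be infinite even when learning is possible, so one would rather have bounds in terms of the span $\spn(v^*)$ of the optimal bias function \citep{bartlett}.

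\citet{chae} obtained such a bound. Their main theorem states that, given $H\geq 2\,\spn(v^*)$, the algorithm \texttt{UCLK-C} satisfies
\begin{equation}\label{eq:original}
\regret(T)=\widetilde{\cO}\left(d\sqrt{HT}+H\sqrt{dT}+d^{7/4}HT^{1/4}\right)
\end{equation}
with probability at least $1-5\delta$. Theirs is the only proof of this theorem that we know. It applies the vector Bernstein inequality of \citet{zhou} three times, passes through the optimal value function of a discounted MDP, and splits the regret into four sums. One of these sums requires separate lemmas on the total variance and on the total error of the variance estimates. We therefore ask:
\begin{center}
\emph{Can the guarantee of \texttt{UCLK-C} be proved one time step at a time, using only scalar inequalities?}
\end{center}
We show that it can. Table~\ref{tab:summary} and the list below describe how.

\begin{table}[h]
\caption{Ingredients of the Two Analyses of \texttt{UCLK-C}}\label{tab:summary}
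\centering\small
\begin{tabular}{l|p{0.45\textwidth}|p{0.33\textwidth}}
\toprule
\textbf{Part} & \textbf{\citet{chae}} & \textbf{This paper}\\
\midrule
Estimation & Cited vector Bernstein inequality; an auxiliary ellipsoid; a truncated noise sequence & A scalar supermartingale, derived in full\\
\midrule
Planning & Contraction, convergence and optimism lemmas; cited reduction of \citet{wei} & One comparison principle\\
\midrule
Regret & Four sums; total variance lemma; cumulative error lemma & One inequality per step, summed once\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item We prove a variance-aware bound for ridge regression by convexity (Lemma~\ref{lem:ridge}). It involves the actual conditional variances and assumes no prior bound on them beyond the range of the noise. A plain induction then shows that the algorithm's weights dominate these variances.
\item We compare the iterates of value iteration directly with $v^*$ (Lemma~\ref{lem:planning}). The optimal discounted value function plays no role.
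\item We measure progress by the potential $W+\alpha W^2$, where $W$ is the centered value estimate. Its curvature contributes a negative multiple of the estimated variance at every step. Completing a square against this term handles both the exploration bonus and the error of the variance estimate.
\end{itemize}

The only probabilistic tools we import are Hoeffding's lemma, Ville's inequality and the Azuma--Hoeffding inequality. The resulting Theorem~\ref{thm:main} implies \eqref{eq:original} and improves its last term when $T>d^3$.

\section{Related Work}

\paragraph{Reinforcement Learning with Linear Function Approximation}
The weighted regression scheme in \texttt{UCLK-C} is due to \citet{zhou} and \citet{wu}. The determinant estimates that we reprove below are standard \citep{abbasi}. Tracking the squared error of least squares recursively is also an old idea \citep{lai,dani}, and \citet{zhou} derive their inequality from such a recursion using truncation and Freedman's inequality. Closest to Lemma~\ref{lem:ridge} is the work of \citet{jun}. They start from the summed form of our identity~\eqref{eq:recursion} and obtain a radius of similar shape for sub-Gaussian noise, after reweighting the samples so that every leverage is at most $1/2$. Our addition is to apply convexity to each increment with the leverage as the weight, which makes reweighting and truncation unnecessary. Other approaches to self-normalized Bernstein and Bennett inequalities appear in \citet{ziemann}, \citet{akhavan} and \citet{janz}.

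\paragraph{Infinite-Horizon Average-Reward Reinforcement Learning}
\citet{fruit} introduced span truncation in value iteration, and \citet{hong} combined it with discounting. It is known that truncation is monotone and commutes with adding constants \citep{fruit,zurek}. \citet{zamir} use discounting and clipping to obtain variance-dependent regret bounds for a different algorithm in tabular MDPs. Expressing a variance through the drift of the squared value function is a standard step, which \citet{chae} also take. Our potential is related to the analysis of tabular episodic RL by \citet{lee}, who separate variances from visit counts with a free parameter and absorb them into a quadratic function of the value.

\section{Preliminaries}

\paragraph{Notations}
We write $[n]=\{1,\ldots,n\}$, $\|x\|_A=\sqrt{x^\top Ax}$ and $\spn(F)=\max F-\min F$. The point of $[a,b]$ nearest to $z$ is $[z]_{[a,b]}$. The symbol $\cO(\cdot)$ hides only absolute constants, and $\widetilde\cO(\cdot)$ also hides logarithmic factors. As in \citet{chae}, extrema are taken to be attained and functions to be measurable.

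\paragraph{Infinite-Horizon Average-Reward MDP}
The MDP has states $\cS$, actions $\cA$, an unknown kernel $\PP$ and a known reward $r:\cS\times\cA\to[0,1]$. For bounded $F:\cS\to\RR$, let $[\PP F](s,a)$ and $[\VV F](s,a)$ be the mean and variance of $F(s')$ when $s'\sim\PP(\cdot\mid s,a)$. We assume the Bellman optimality condition: some $J^*\in\RR$ and some bounded $v^*:\cS\to\RR$ satisfy
\begin{equation}\label{eq:bellman}
J^*+v^*(s)=\max_{a\in\cA}\left\{r(s,a)+[\PP v^*](s,a)\right\}\qquad\text{for all }s\in\cS.
\end{equation}
We shift $v^*$ so that $\max v^*=0$. Maximizing \eqref{eq:bellman} over $s$ shows that $J^*\leq1$. The regret of a trajectory is $\regret(T)=\sum_{t=1}^T(J^*-r(s_t,a_t))$.

\paragraph{Linear Mixture MDPs}
The learner knows a map $\phi:\cS\times\cA\times\cS\to\RR^d$. Put $\phi_F(s,a)=\int\phi(s,a,s')F(s')\,ds'$, and let $\mathcal B$ be the set of $\theta\in\RR^d$ for which $\langle\phi,\theta\rangle$ is a transition kernel. We work under the assumptions of \citet{chae}.
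\begin{assumption}\label{ass:model}
We have $\PP(s'\mid s,a)=\langle\phi(s,a,s'),\theta^*\rangle$ for some $\theta^*$ with $\|\theta^*\|_2\leq B_\theta$. Also, $\|\phi_F(s,a)\|_2\leq c$ for all $(s,a)$ whenever $0\leq F\leq c$.
\end{assumption}
Thus $[\PP F](s,a)=\langle\phi_F(s,a),\theta^*\rangle$. Taking $F\equiv1$ shows that $B_\theta\geq1$.

\paragraph{Scalar Inequalities}
We use three classical facts.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $\EE\eta=0$ and $|\eta|\leq R$, then $\EE e^{z\eta}\leq e^{z^2R^2/2}$ for all $z\in\RR$.
\item \emph{Ville's inequality.} With probability at least $1-\delta$, a nonnegative supermartingale that starts at $1$ never exceeds $1/\delta$.
\item \emph{Azuma--Hoeffding inequality.} With probability at least $1-\delta$, a sum of $T$ martingale differences in $[-R,R]$ is at most $R\sqrt{2T\log(1/\delta)}$.
\end{itemize}

\section{The \texttt{UCLK-C} Algorithm}

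Algorithm~\ref{alg:uclkc} restates the method of \citet{chae} in the notation of this section. Throughout, $\lambda=1/B_\theta^2\leq1$.

\begin{algorithm}[h]
\caption{\texttt{UCLK-C} \citep{chae}}\label{alg:uclkc}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $H>0$, $\gamma\in[0,1)$, $\delta\in(0,1)$, $B_\theta$, and a positive integer $N$. Start with $t=1$.
\FOR{episodes $k=1,2,\ldots$}
\STATE Let $t_k=t$, $\cC_k=\{\theta\in\mathcal B:\|\theta-\widehat\theta_t\|_{\widehat\Sigma_t}\leq\widehat\beta_t\}$ and $V^{(0)}\equiv1/(1-\gamma)$.
\FOR{$n=1,\ldots,N$}
\STATE $Q^{(n)}(\cdot,\cdot)=r(\cdot,\cdot)+\gamma\max_{\theta\in\cC_k}\langle\phi_{V^{(n-1)}}(\cdot,\cdot),\theta\rangle$ and $V^{(n)}=\clip\left(\max_aQ^{(n)}(\cdot,a)\right)$.
\ENDFOR
\STATE Let $W_k=V^{(N)}-\min V^{(N)}$ and $\pi_k(\cdot)\in\argmax_aQ^{(N)}(\cdot,a)$.
\WHILE{$\det\widehat\Sigma_t\leq2\det\widehat\Sigma_{t_k}$}
\STATE Play $a_t=\pi_k(s_t)$, observe $s_{t+1}$, add the samples \eqref{eq:samples} to the two regressions, and increase $t$ by one.
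\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

Whenever $t$ and $k$ appear together, $k$ is the episode that contains step $t$. Let $K_T$ be the number of episodes begun by time $T$, and put $t_{K_T+1}=T+1$. Everything the algorithm computes before observing $s_{t+1}$ is measurable with respect to $\cG_t=\sigma(s_1,\ldots,s_t)$.

\paragraph{Discounted Value Iteration with Clipping}
The clipping map is $\clip(V)=\min\{V,\min V+H\}$, so $0\leq W_k\leq H$. To make the process well defined, we set $W_k\equiv0$ and use any fixed policy if $\cC_k$ is empty. This does not happen on the event of Lemma~\ref{lem:confidence}.

\paragraph{Variance-Aware Ridge Regression}
To a sequence of samples $(x_t,y_t)\in\RR^d\times\RR$ we associate
$$\Sigma_t=\lambda I_d+\sum_{i<t}x_ix_i^\top,\qquad\theta_t=\Sigma_t^{-1}\sum_{i<t}y_ix_i,\qquad h_t=\|x_t\|^2_{\Sigma_{t+1}^{-1}}.$$
The number $h_t$ is the \emph{leverage} of sample $t$. The next lemma is our replacement for the vector Bernstein inequality.

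\begin{lemma}\label{lem:ridge}
Let $(\cG_t)$ be any filtration. Suppose that $x_t$ is $\cG_t$-measurable and $y_t=\langle x_t,\theta^*\rangle+\eta_t$, where $\eta_t$ is $\cG_{t+1}$-measurable, $\EE[\eta_t\mid\cG_t]=0$ and $|\eta_t|\leq R$. Then with probability at least $1-\delta$, for all $t$,
$$\|\theta_t-\theta^*\|^2_{\Sigma_t}\leq\lambda\|\theta^*\|_2^2+2\sum_{i<t}h_i\,\EE[\eta_i^2\mid\cG_i]+2R^2\log(1/\delta).$$
\end{lemma}

The algorithm runs two regressions, whose quantities carry hats and tildes respectively. Their samples are
\begin{equation}\label{eq:samples}
(\widehat x_t,\widehat y_t)=\bar\sigma_t^{-1}\left(\phi_{W_k}(s_t,a_t),W_k(s_{t+1})\right),\qquad(\widetilde x_t,\widetilde y_t)=\left(\phi_{W_k^2}(s_t,a_t),W_k^2(s_{t+1})\right).
\end{equation}
The weight $\bar\sigma_t>0$ is built from an estimate $\bar\nu_t$ of the variance $\nu_t=[\VV W_k](s_t,a_t)$ and an error allowance $E_t$:
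\begin{align*}
\bar\sigma_t^2&=\max\{H^2/d,\ \bar\nu_t+E_t\},\\
\bar\nu_t&=\big[\langle\widetilde x_t,\widetilde\theta_t\rangle\big]_{[0,H^2]}-\big[\langle\phi_{W_k}(s_t,a_t),\widehat\theta_t\rangle\big]_{[0,H]}^2,\\
E_t&=\min\big\{H^2,\,2H\check\beta_t\|\phi_{W_k}(s_t,a_t)\|_{\widehat\Sigma_t^{-1}}\big\}+\min\big\{H^2,\,\widetilde\beta_t\|\widetilde x_t\|_{\widetilde\Sigma_t^{-1}}\big\}.
\end{align*}
In particular, $H^2/d\leq\bar\sigma_t^2\leq3H^2$. With $\ell_t=\log(4t^2/\delta)\geq1$, the radii are
\begin{align*}
\widehat\beta_t&=8\sqrt{d\,\ell_t\log(1+t/\lambda)}+4\sqrt d\,\ell_t+1,\\
\check\beta_t&=8d\sqrt{\ell_t\log(1+t/\lambda)}+4\sqrt d\,\ell_t+1,\\
\widetilde\beta_t&=8H^2\sqrt{d\,\ell_t\log(1+tH^2/(d\lambda))}+4H^2\ell_t+1.
\end{align*}
One application of Lemma~\ref{lem:ridge} to each regression recovers the confidence statement of \citet{chae}.

\begin{lemma}\label{lem:confidence}
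There is an event of probability at least $1-2\delta$ on which $\theta^*\in\cC_k$ for all $k\in[K_T]$ and $|\bar\nu_t-\nu_t|\leq E_t$ for all $t\in[T]$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:confidence}.

\section{Regret Analysis of \texttt{UCLK-C}}

Put $L=\log\left(4T^2(1+H^2)B_\theta^2/\delta\right)$.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:bellman} and Assumption~\ref{ass:model} hold. Run \texttt{UCLK-C} from any initial state with
$$H\geq\spn(v^*),\qquad\gamma=1-\sqrt{\frac{d}{HT}}\in[0,1),\qquad N\geq\sqrt{\frac{HT}{d}}\log\frac{\sqrt T}{d\sqrt H},\qquad\lambda=\frac1{B_\theta^2}.$$
Then with probability at least $1-3\delta$,
$$\regret(T)=\cO(L^3G),\qquad\text{where}\quad G=d\sqrt{HT}+H\sqrt{dT}+dH\sqrt{\min\{T,d^3\}}.$$
\end{theorem}

Since $\min\{T,d^3\}\leq\sqrt{Td^3}$, the last term of $G$ is at most $d^{7/4}HT^{1/4}$. Hence Theorem~\ref{thm:main} contains \eqref{eq:original}, which is Theorem~1 of \citet{chae}.

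The proof uses two deterministic lemmas, proved in Appendices~\ref{app:planning} and~\ref{app:widths}. The first says that planning produces an approximate average-reward Bellman inequality whose gain is nearly optimistic.

\begin{lemma}\label{lem:planning}
If $\theta^*\in\cC_k$, then there is $\rho_k\geq\max\{0,\,J^*-(1-\gamma)H\}$ such that, for every $s$ and $a=\pi_k(s)$,
$$\rho_k+W_k(s)\leq r(s,a)+\max_{\theta\in\cC_k}\langle\phi_{W_k}(s,a),\theta\rangle+\gamma^N.$$
\end{lemma}

The second bounds the exploration bonus and the allowance $E_t$ in terms of the same width
$$w_t=52L\sqrt{d\,(\widehat h_t+\widetilde h_t)}.$$

\begin{lemma}\label{lem:widths}
We have $\sum_{t=1}^Tw_t^2=\cO(d^2L^3)$ and $K_T\leq3dL$. If $t\in[T]$ and $\theta^*\in\cC_k$, then
$$\max_{\theta\in\cC_k}\langle\phi_{W_k}(s_t,a_t),\theta-\theta^*\rangle\leq\bar\sigma_tw_t,\qquad E_t\leq H+\sqrt d\,H\bar\sigma_tw_t.$$
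\end{lemma}

We now prove Theorem~\ref{thm:main}.

\paragraph{Regret of One Step}
Work on the event of Lemma~\ref{lem:confidence}. Write $\Delta_tF=[\PP F](s_t,a_t)-F(s_t)$ for the drift of a function $F$, and put $\varepsilon=\gamma^N+(1-\gamma)H$. Lemmas~\ref{lem:planning} and~\ref{lem:widths} give
$$\rho_k-r(s_t,a_t)\leq\Delta_tW_k+\bar\sigma_tw_t+\gamma^N.$$
We use this inequality twice. First, $\rho_k\geq J^*-(1-\gamma)H$ gives
\begin{equation}\label{eq:linear}
J^*-r(s_t,a_t)\leq\varepsilon+\Delta_tW_k+\bar\sigma_tw_t.
\end{equation}
Second, $\rho_k\geq0$ gives $-\Delta_tW_k\leq2+\bar\sigma_tw_t$. As $0\leq W_k\leq H$, it follows that
$$\nu_t=\Delta_t(W_k^2)+\big(W_k(s_t)+[\PP W_k](s_t,a_t)\big)(-\Delta_tW_k)\leq\Delta_t(W_k^2)+2H(2+\bar\sigma_tw_t).$$
Lemma~\ref{lem:confidence} gives $\bar\sigma_t^2\leq H^2/d+\nu_t+2E_t$. Inserting the bounds on $\nu_t$ and $E_t$, we get
\begin{equation}\label{eq:quadratic}
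\bar\sigma_t^2\leq\Delta_t(W_k^2)+H^2/d+6H+4\sqrt d\,H\bar\sigma_tw_t.
\end{equation}
Fix a deterministic $\alpha$ with $0\leq\alpha\leq1/(\sqrt d\,H)$, and define the potential $F_k=W_k+\alpha W_k^2$, which takes values in $[0,2H]$. Adding $\alpha$ times \eqref{eq:quadratic} to \eqref{eq:linear} yields
\begin{equation}\label{eq:onestep}
J^*-r(s_t,a_t)\leq\varepsilon+\Delta_tF_k+\underbrace{\alpha(H^2/d+6H)+5\bar\sigma_tw_t-\alpha\bar\sigma_t^2}_{c_t}.
\end{equation}

\paragraph{Summing over Time}
Since $\gamma^N\leq e^{-(1-\gamma)N}\leq d\sqrt{H/T}$ and $(1-\gamma)HT=\sqrt{dHT}$, we have $T\varepsilon\leq2G$. The drifts add up to a martingale plus one boundary term per episode:
$$\sum_{t=1}^T\Delta_tF_k=\sum_{t=1}^T\big([\PP F_k](s_t,a_t)-F_k(s_{t+1})\big)+\sum_{k=1}^{K_T}\big(F_k(s_{t_{k+1}})-F_k(s_{t_k})\big).$$
By the Azuma--Hoeffding inequality, this is at most $2H\sqrt{2TL}+6dHL=\cO(LG)$ outside an event of probability at most $\delta$. It remains to choose $\alpha$ so that $\sum_tc_t=\cO(L^3G)$.

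If $T\geq d^3$, take $\alpha=d^2/G$, which is allowed because $G\geq d^{5/2}H$. Completing the square gives $5\bar\sigma_tw_t-\alpha\bar\sigma_t^2\leq25w_t^2/(4\alpha)$. Since $dH^2T+d^2HT\leq G^2$,
$$\sum_{t=1}^Tc_t\leq\frac{dH^2T+6d^2HT}{G}+\frac{25G}{4d^2}\sum_{t=1}^Tw_t^2=\cO(L^3G).$$
If $T<d^3$, take $\alpha=0$. Then $\bar\sigma_t^2\leq3H^2$ and the Cauchy--Schwarz inequality give
$$\sum_{t=1}^Tc_t\leq5H\Big(3T\sum_{t=1}^Tw_t^2\Big)^{1/2}=\cO(L^{3/2}dH\sqrt T)=\cO(L^3G).$$
In either case, summing \eqref{eq:onestep} gives $\regret(T)=\cO(L^3G)$ with probability at least $1-3\delta$. \qed

\section{Conclusion}

The guarantee of \texttt{UCLK-C} follows from two one-step inequalities, one for the regression error and one for a quadratic potential. The proof also shortens the burn-in period: for $1\leq H\leq d$, Theorem~\ref{thm:main} gives $\widetilde\cO(d\sqrt{HT})$ regret once $T\geq d^3H$, whereas \eqref{eq:original} needs $T\geq d^3H^2$. The term $H\sqrt{dT}$, present in both bounds, enters through the floor $H^2/d$ that the algorithm places on $\bar\sigma_t^2$.

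\appendix

\section{Confidence Ellipsoids}\label{app:confidence}

We first record the standard facts about leverages. The formula for the determinant of a rank-one update, applied in both directions, gives
$$1-h_t=\frac{\det\Sigma_t}{\det\Sigma_{t+1}}=\frac1{1+\|x_t\|^2_{\Sigma_t^{-1}}}.$$
Hence
\begin{equation}\label{eq:leverage}
0\leq h_t<1,\qquad\min\{1,\|x_t\|_{\Sigma_t^{-1}}\}\leq\sqrt{2h_t},\qquad\sum_{i\leq t}h_i\leq\log\frac{\det\Sigma_{t+1}}{\lambda^d}.
\end{equation}
Assumption~\ref{ass:model} gives $\|\widehat x_i\|_2^2\leq d$ and $\|\widetilde x_i\|_2^2\leq H^4$. The matrix $\sum_{i\leq t}\widetilde x_i\widetilde x_i^\top$ has at most $m=\min\{t,d\}$ nonzero eigenvalues. The AM--GM inequality for eigenvalues therefore gives
\begin{align}
\sum_{i\leq t}\widehat h_i&\leq\log\frac{\det\widehat\Sigma_{t+1}}{\lambda^d}\leq d\log\Big(1+\frac t\lambda\Big),\label{eq:hatsum}\\
\sum_{i\leq t}\widetilde h_i&\leq m\log\Big(1+\frac{tH^4}{m\lambda}\Big)\leq2m\log\Big(1+\frac{tH^2}{m\lambda}\Big)\leq2d\log\Big(1+\frac{tH^2}{d\lambda}\Big).\label{eq:tildesum}
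\end{align}
The last two steps serve to match the logarithm in $\widetilde\beta_t$. They use $t/(m\lambda)\geq1$ and the fact that $m\log(1+z/m)$ increases with $m$ for $z>0$.

\subsection{Proof of Lemma~\ref{lem:ridge}: Concentration by Convexity}

Let $Z_t=\|\theta_t-\theta^*\|^2_{\Sigma_t}$ and $p_t=\langle x_t,\theta_t-\theta^*\rangle$. From $\Sigma_{t+1}\theta_{t+1}=\Sigma_t\theta_t+y_tx_t$ we get
$$\theta_{t+1}-\theta^*=\theta_t-\theta^*+(\eta_t-p_t)\Sigma_{t+1}^{-1}x_t.$$
Taking squared $\Sigma_{t+1}$-norms gives
\begin{equation}\label{eq:recursion}
Z_{t+1}-Z_t=p_t^2+2p_t(\eta_t-p_t)+h_t(\eta_t-p_t)^2=(1-h_t)(2p_t\eta_t-p_t^2)+h_t\eta_t^2.
\end{equation}
The right side is a convex combination, and $p_t$ and $h_t$ are $\cG_t$-measurable. Put $\kappa=1/(2R^2)$ and $\EE_t=\EE[\,\cdot\mid\cG_t]$. Hoeffding's lemma and the inequality $e^z\leq1+2z$ on $[0,1]$ give, respectively,
$$\EE_te^{\kappa(2p_t\eta_t-p_t^2)}\leq e^{2\kappa^2R^2p_t^2-\kappa p_t^2}=1,\qquad\EE_te^{\kappa\eta_t^2}\leq1+2\kappa\,\EE_t\eta_t^2.$$
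By convexity of the exponential,
$$\EE_te^{\kappa(Z_{t+1}-Z_t)}\leq(1-h_t)+h_t(1+2\kappa\,\EE_t\eta_t^2)\leq e^{2\kappa h_t\EE_t\eta_t^2}.$$
Thus $\exp\big(\kappa(Z_t-Z_1-2\sum_{i<t}h_i\EE_i\eta_i^2)\big)$ is a nonnegative supermartingale that starts at $1$. Since $Z_1=\lambda\|\theta^*\|_2^2$, Ville's inequality proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:confidence}: The Weights Dominate the Variances}

The noise of the hat regression is bounded by $H/\bar\sigma_t\leq\sqrt d$ and has conditional variance $\nu_t/\bar\sigma_t^2$. The noise of the tilde regression is bounded by $H^2$. By Lemma~\ref{lem:ridge} and \eqref{eq:tildesum}, with probability at least $1-2\delta$, for all $t\in[T]$,
\begin{align*}
\|\widehat\theta_t-\theta^*\|^2_{\widehat\Sigma_t}&\leq1+2\sum_{i<t}\widehat h_i\,\nu_i/\bar\sigma_i^2+2d\log(1/\delta),\\
\|\widetilde\theta_t-\theta^*\|^2_{\widetilde\Sigma_t}&\leq1+4dH^4\log(1+tH^2/(d\lambda))+2H^4\log(1/\delta)\leq\widetilde\beta_t^2.
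\end{align*}
Fix an outcome in this event. Suppose inductively that $\nu_i\leq\bar\sigma_i^2$ for all $i<t$, which is vacuous for $t=1$. Then \eqref{eq:hatsum} gives
\begin{equation}\label{eq:radius}
\|\widehat\theta_t-\theta^*\|^2_{\widehat\Sigma_t}\leq1+2d\log(1+t/\lambda)+2d\log(1/\delta)\leq\widehat\beta_t^2\leq\check\beta_t^2.
\end{equation}
Replacing $\widehat\theta_t$ and $\widetilde\theta_t$ by $\theta^*$ in the definition of $\bar\nu_t$ produces $\nu_t$. The maps $z\mapsto[z]_{[0,H^2]}$ and $z\mapsto[z]^2_{[0,H]}$ take values in $[0,H^2]$ and have Lipschitz constants $1$ and $2H$. The Cauchy--Schwarz inequality therefore gives $|\bar\nu_t-\nu_t|\leq E_t$. Hence $\nu_t\leq\bar\nu_t+E_t\leq\bar\sigma_t^2$, which completes the induction. Finally, \eqref{eq:radius} at $t=t_k$ shows that $\theta^*\in\cC_k$. \qed

\section{Value Iteration with Clipping}\label{app:planning}

\subsection{Proof of Lemma~\ref{lem:planning}: A Comparison Principle}

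One round of value iteration in episode $k$ is the map
$$\cT V=\clip\Big(\max_{a\in\cA,\ \theta\in\cC_k}\big\{r(\cdot,a)+\gamma\langle\phi_V(\cdot,a),\theta\rangle\big\}\Big).$$
Every $\theta\in\cC_k$ defines a transition kernel. Expectations, maxima and clipping are all monotone and commute with adding constants. Thus, for every constant $c$,
\begin{equation}\label{eq:comparison}
U\leq V+c\quad\Longrightarrow\quad\cT U\leq\cT V+\gamma c.
\end{equation}

Set $\rho_k=(1-\gamma)\min V^{(N)}$, which is nonnegative because $r\geq0$. Let $u=J^*/(1-\gamma)+v^*$. Since $v^*\leq0$, we have $\gamma\PP v^*\geq\PP v^*$, so \eqref{eq:bellman} gives
$$\max_a\{r(\cdot,a)+\gamma[\PP u](\cdot,a)\}\geq\frac{\gamma J^*}{1-\gamma}+J^*+v^*=u.$$
As $\theta^*\in\cC_k$ and $\clip(u)=u$, it follows that $u\leq\cT u$. Also $u\leq V^{(0)}$, because $J^*\leq1$. Iterating \eqref{eq:comparison} with $c=0$ gives $u\leq V^{(N)}$, and hence $\rho_k\geq J^*-(1-\gamma)H$.

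Next, $V^{(1)}\geq\gamma/(1-\gamma)=V^{(0)}-1$, so \eqref{eq:comparison} gives $V^{(N-1)}\leq V^{(N)}+\gamma^{N-1}$. For $a=\pi_k(s)$ we conclude that
$$V^{(N)}(s)\leq Q^{(N)}(s,a)\leq r(s,a)+\gamma\max_{\theta\in\cC_k}\langle\phi_{V^{(N)}}(s,a),\theta\rangle+\gamma^N.$$
Substituting $V^{(N)}=W_k+\rho_k/(1-\gamma)$ gives the claim with a factor $\gamma$ in front of the maximum. We may drop this factor because $W_k\geq0$. \qed

\section{Widths and the Number of Episodes}\label{app:widths}

\subsection{Proof of Lemma~\ref{lem:widths}: Bounds in Terms of Leverages}

For $t\leq T$, each logarithm in the three radii is at most $L$, and $L\geq1$. Hence
$$\widehat\beta_t\leq13\sqrt d\,L,\qquad\check\beta_t\leq13dL,\qquad\widetilde\beta_t\leq12\sqrt d\,LH^2+1.$$
By \eqref{eq:hatsum} and \eqref{eq:tildesum}, $\sum_{t\leq T}(\widehat h_t+\widetilde h_t)\leq3dL$, so $\sum_tw_t^2=\cO(d^2L^3)$. Each completed episode at least doubles $\det\widehat\Sigma_t$, so \eqref{eq:hatsum} also gives $K_T\leq1+dL/\log2\leq3dL$.

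During episode $k$, the eigenvalues of $\widehat\Sigma_{t_k}^{-1/2}\widehat\Sigma_t\widehat\Sigma_{t_k}^{-1/2}$ are at least $1$ and have product at most $2$. Thus $\widehat\Sigma_t\preceq2\widehat\Sigma_{t_k}$, and $\|\theta-\theta^*\|_{\widehat\Sigma_t}\leq2\sqrt2\,\widehat\beta_{t_k}$ for all $\theta\in\cC_k$. Moreover, $\langle\phi_{W_k}(s_t,a_t),\theta-\theta^*\rangle$ is a difference of two means of $W_k$, so it is at most $H\leq\sqrt d\,\bar\sigma_t$. By the Cauchy--Schwarz inequality and \eqref{eq:leverage},
$$\langle\phi_{W_k}(s_t,a_t),\theta-\theta^*\rangle\leq26\sqrt{2d}\,L\bar\sigma_t\min\{1,\|\widehat x_t\|_{\widehat\Sigma_t^{-1}}\}\leq52L\bar\sigma_t\sqrt{d\,\widehat h_t}\leq\bar\sigma_tw_t.$$

Likewise, $H\leq\sqrt d\,\bar\sigma_t$ and \eqref{eq:leverage} bound the first term of $E_t$ by $26dLH\bar\sigma_t(2\widehat h_t)^{1/2}$. If $H\leq1$, the second term is at most $H^2\leq H$. If $H>1$, it is at most $13\sqrt d\,LH^2(2\widetilde h_t)^{1/2}\leq13dLH\bar\sigma_t(2\widetilde h_t)^{1/2}$. Since $\sqrt{2a}+\sqrt{2b}\leq2\sqrt{a+b}$, in both cases
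$$E_t\leq H+52dLH\bar\sigma_t\sqrt{\widehat h_t+\widetilde h_t}=H+\sqrt d\,H\bar\sigma_tw_t.$$
This proves the lemma. \qed

\end{document}
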